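\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, latexsym}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{{\LARGE Threshold estimation with many covariates: conditional lower bounds and the need for replicates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sen, Banerjee and Michailidis locate the threshold at which a regression function leaves its baseline by computing a $p$--value from $m$ replicates at each of $n$ covariate values. With one covariate, pooling neighbouring observations can replace the replicates. We ask whether it can still do so when there are many covariates and computation is limited. The baseline region is a half-space in $\mathbb{R}^D$, and the regression function rises at least like the $k$th power of the distance from it. The errors are normal, and their variance and the baseline are known. The design is unknown, with bounded second moments and bounded concentration near the boundary, and $n/D$ grows like a power of $D$. With unlimited computation the minimax rate is $\{D/(mn)\}^{1/(2k+1)}+D/n$, up to logarithms. Assuming that Goldreich's local pseudorandom generators achieve every polynomial stretch, we prove that the best rate in polynomial time is $(m\log^3 n)^{-1/(2k)}$ when $m\le (n/D)^{k/3}$. This lower bound holds unconditionally for statistical query algorithms with polynomially many queries of tolerance $1/n$. In this sense the bias $m^{-1/(2k)}$ of the $p$--value approach can be reduced by the factor $(\log n)^{3/(2k)}$ and no further. We derive the consequences for allocating a fixed budget, and also treat jumps and an infinitely smooth take-off.
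\end{abstract}

\section{Introduction and Problem Formulation}\label{sec:intro}
The dose at which a drug starts to act varies with the characteristics of the patient, and the load at which a queueing network becomes congested varies with the mix of customers. In such problems a regression function $\mu$ equals a baseline $\tau_0$ on some region of the covariate space and exceeds it elsewhere. If the threshold is linear in the remaining covariates, this region is a half-space.

For a single covariate, Sen, Banerjee and Michailidis (2010), henceforth SBM, take $m$ responses at each of $n$ covariate values, test for the baseline at each value, and fit a stump to the $p$--values. The estimate is easy to compute and is consistent as $m,n\to\infty$. If $\mu$ has a cusp of order $k$, the $p$--values react only at a distance of order $m^{-1/(2k)}$ beyond the threshold. Balancing this bias against the spacing of the design gives the rate $N^{-1/(2k+1)}$, where $N=mn$ (Mallik et al. (2016)). The bias is avoidable in one dimension. Mallik et al. (2011) pool neighbouring observations by smoothing, and Mallik, Banerjee and Sen (2013) obtain the same rate in this way with $m=1$. Convex regions in the plane are studied by Mallik, Banerjee and Woodroofe (2013).

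SBM propose two extensions in their concluding section, to designs without replicates and to several covariates. They also ask how a budget $N$ should be divided between $m$ and $n$. We show that, under a standard complexity assumption, combining the two extensions forces a choice between accuracy and feasible computation. In high dimensions the bias $m^{-1/(2k)}$ is shared by every polynomial-time estimator, up to a logarithmic factor which we determine.

Formally, we observe
\begin{equation}\label{eq:model}
Y_{ij}=\mu(X_i)+\epsilon_{ij},\qquad i=1,\ldots,n;\quad j=1,\ldots,m,
\end{equation}
where the $X_i$ are i.i.d. from an unknown law $P_X$ on $\mathbb{R}^D$ and the $\epsilon_{ij}$ are i.i.d. $N(0,\sigma^2)$, independent of the $X_i$. Both $\tau_0$ and $\sigma$ are known. For an unknown unit vector $w^0$ and $d^0\in[-1,1]$, put $\rho(x)=\langle w^0,x\rangle-d^0$. The baseline region is $S^0=\{x:\rho(x)\le 0\}$. Fix $K\ge2$ and a nondecreasing function $\varphi:(0,1]\to(0,\infty)$, the \emph{take-off profile}, and assume:
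\begin{itemize}
\item[(A1)] $E\langle v,X\rangle^2\le 1$ for every unit vector $v$;
\item[(A2)] $P\{|\rho(X)|\le u\}\le Ku$ for every $u>0$;
\item[(A3)] $\mu(x)=\tau_0$ if $\rho(x)\le0$, and $\mu(x)\ge\tau_0+\varphi(\rho(x)\wedge1)$ if $\rho(x)>0$.
\end{itemize}
Condition (A2) holds if $\rho(X)$ has a density bounded by $K/2$. As in SBM, no monotonicity or smoothness is required of $\mu$. The risk of an estimator $\hat S$, which need not be a half-space, is
\[
R(\hat S)=\sup E\,P_X(\hat S\triangle S^0),
\]
where the supremum is over all models satisfying (A1)--(A3). Throughout, $D\to\infty$ and
\begin{equation}\label{eq:regime}
D^{1+1/A}\le n\le D^A,\qquad 1\le m\le D^A,
\end{equation}
for a fixed integer $A\ge2$. Bounds are asserted for all sufficiently large $D$. Positive constants $c,C$ may depend on $A,K,\sigma$ and $\varphi$, and $\varphi$ is taken to be efficiently computable.

The table summarizes our results for the three kinds of take-off in the simulations of SBM. Its middle column gives risks attainable with unlimited computation. Its last column gives the best risk attainable in polynomial time, where the lower bounds are conditional on Assumption (G) of Section \ref{sec:lower}.
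\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
$\varphi(u)$ & unlimited computation & polynomial time\\ \hline\hline
$\delta$ & $\frac{D\log n}{n}$ & $\exp\{-\Theta(m^{1/4}\log^{3/4}n)\}$, for $m\le\log n$\\
$c_0u^k$ & $\big(\frac{D\log n}{N}\big)^{1/(2k+1)}+\frac{D\log n}{n}$ & $(m\log^3n)^{-1/(2k)}$, for $m\le(n/D)^{k/3}$\\
$e^{-c_0/u}$ & $1/\log n$ & $1/\log(m\log n)$\\ \hline
\end{tabular}
\end{center}
For instance, take a kink ($k=1$), no replicates and $n=D^2$. The data then determine the region to within $n^{-1/6}$, up to logarithms, while the best feasible rate is $(\log n)^{-3/2}$.

The closest computational results concern half-spaces with Massart noise, where each point carries one binary label that is wrong with probability at most $\eta$. Error close to $\eta$ is attainable in polynomial time (Diakonikolas, Gouleakis and Tzamos (2019)). Lower bounds of this order are due to Diakonikolas and Kane (2022) and Nasser and Tiegel (2022) for statistical queries, and to Diakonikolas et al. (2022) under a lattice assumption. Nasser and Tiegel also treat Tsybakov noise. From this work we take the idea of hiding a region that carries only one label behind a region where the two labels are mixed. These papers have no replicates and impose nothing like (A2)--(A3), which tie both mass and signal to the distance from the boundary, so they give no rate in $m$ and $n$. Our reduction starts instead from local pseudorandom generators, whose use for hardness of learning was developed by Daniely and Vardi (2021).

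On the statistical side, we use moment matching for normal mixtures as in Cai and Low (2011), with Chebyshev nodes as in Wu and Yang (2019). Applying Chebyshev polynomials to an empirical Laplace transform, and the scale $(\log n)^{-3/2}$ that results, are due to Carpentier et al. (2021), who estimate the smallest mean in a one-sided contamination model without covariates. What is new here is that this scale, a statistical limit when the covariates are absent, is the computational limit when they are present.

Section \ref{sec:proc} describes the estimators, and Section \ref{sec:lower} states the lower bound. Section \ref{sec:rates} combines them and treats the allocation problem. Section \ref{sec:disc} discusses limitations, and the proofs are collected in the Appendix.

\section{Procedures Based on $p$--values}\label{sec:proc}
Let $T_i=\sqrt m(\bar Y_{i\cdot}-\tau_0)/\sigma$, so that $Z_{im}=1-\Phi(T_i)$ is the $p$--value at $X_i$. Given $X_i$, the statistic $T_i$ is $N(\theta(X_i),1)$, where $\theta(x)=\sqrt m\{\mu(x)-\tau_0\}/\sigma$. The standardized signal guaranteed at distance $u$ from the baseline region is
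\[
\Delta(u)=\sqrt m\,\varphi(u)/\sigma .
\]
For $\beta=(w,d)\in\mathbb{R}^{D+1}$, write $f_\beta(x)=\langle w,x\rangle-d$ and $S_\beta=\{x:f_\beta(x)\le0\}$.

\subsection{A benchmark without computational constraints}
Given $u\in(0,1]$, let $\hat S_0$ minimize $\sum_{i:X_i\in S}\{T_i-\Delta(u)/2\}$ over all sets $S=S_\beta$. The following result uses standard arguments and serves as a point of comparison.

\begin{theorem}\label{thm:stat}
(i) $R(\hat S_0)\le C[u+\{1+\Delta(u)^{-2}\}D\log n/n]$. In particular, if $\varphi(u)=c_0u^k$, a suitable $u$ gives
\[
R(\hat S_0)\le C\{(D\log n/N)^{1/(2k+1)}+D\log n/n\}.
\]
(ii) If $\varphi(u)=c_0u^k$, every estimator satisfies $R(\hat S)\ge c\{(D/N)^{1/(2k+1)}+D/n\}$.
\end{theorem}

{\bf Remark:} The first term depends on $m$ and $n$ essentially through their product. By searching over all half-spaces, $\hat S_0$ adds up signals that are far too weak to be seen at any one covariate value.

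\subsection{Two procedures that run in polynomial time}
Both procedures replace the stump criterion by the hinge loss
\[
\mathcal L_\gamma(f,B)=B(\gamma+f)_++(1-B)(\gamma-f)_+ ,
\]
where $B$ is a function of the $p$--value that stands in for the indicator of $S^0$.

{\bf Thresholded $p$--values:} Put $B_i=1(T_i\le2\sqrt{\log n})$. Let $\hat\beta$ minimize $\sum_i\mathcal L_1(f_\beta(X_i),B_i)$ over $\mathbb{R}^{D+1}$, and set $\hat S_1=S_{\hat\beta}$. This is a linear program, and it does not use $\varphi$.

\begin{theorem}\label{thm:lp}
For every $u\in(0,1]$ with $\Delta(u)>4\sqrt{\log n}$, we have $R(\hat S_1)\le C(u+D\log n/n)$. In particular, if $\varphi(u)=c_0u^k$, then $R(\hat S_1)\le C\{(\log n/m)^{1/(2k)}+D\log n/n\}$.
\end{theorem}

{\bf Sharpened $p$--values:} Twice the expected $p$--value equals 1 at $\theta=0$ and decays once $\theta$ is of order 1. The next lemma gives a transform whose expectation decays much sooner. Its variance is large, but averaging over the $n$ covariate values can absorb that.

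\begin{lemma}\label{lem:sharp}
Let $J,L\ge1$ be integers and $H=JL$. There is an explicit linear combination $g$ of $H+1$ exponentials such that, for $T\sim N(\theta,1)$ and $G(\theta)=Eg(T)$,
\[
G(0)=1,\qquad 0\le G(\theta)\le\min\Big\{1,\Big(\frac{J^2}{H^{3/2}\theta}\Big)^{J}\Big\}\quad(\theta>0),\qquad Eg(T)^2\le e^{6H}\quad(\theta\ge0).
\]
\end{lemma}

Given $J$, $L$ and a width $\gamma>0$, the procedure is as follows.
\begin{enumerate}
\item Compute $B_i=g(T_i)$, and put $V=e^{6H}$.
\item Starting from $\beta_1=0$, let $\beta_{i+1}=\beta_i-(9nVD)^{-1/2}v_i$, where
\[
v_i=\big[B_i1\{f_{\beta_i}(X_i)>-\gamma\}-(1-B_i)1\{f_{\beta_i}(X_i)<\gamma\}\big]\,(X_i,-1).
\]
\item Return $\hat S_2=S_{\bar\beta}$, where $\bar\beta=n^{-1}\sum_{i=1}^n\beta_i$.
\end{enumerate}
The empirical hinge loss need not be convex, since $B_i$ can fall outside $[0,1]$. Its expectation is convex because $0\le G\le1$, and this is all that the single pass in step 2 requires.

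Call $\varphi$ \emph{regular} if it is continuous and $\varphi(u)/u^k$ is nondecreasing for some $k>0$. Both $c_0u^k$ and $e^{-c_0/u}$ are regular. For a regular profile and large $n$, define $\psi_{m,n}$ by
\begin{equation}\label{eq:psi}
\varphi(\psi_{m,n})=\sigma\,(m\log^3n)^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:upper}
With the choices of $J$, $L$ and $\gamma$ given in the proof:
\begin{enumerate}
\item[(i)] if $\varphi$ is regular, then $R(\hat S_2)\le C\{\psi_{m,n}+(D/n)^{1/5}\}$;
\item[(ii)] if $\varphi\equiv\delta$ and $m\le\log n$, then $R(\hat S_2)\le\exp(-c\,m^{1/4}\log^{3/4}n)$.
\end{enumerate}
\end{theorem}

\section{The Computational Lower Bound}\label{sec:lower}
We consider two classes of estimators. A \emph{polynomial-time estimator} is a randomized algorithm that produces from the data a rule for deciding whether $x\in\hat S$, where both the algorithm and the rule run in time polynomial in $D$. Real inputs are read to polynomially many bits, and the algorithm may depend non-uniformly on $(D,m,n)$. As is customary, the procedures of Section \ref{sec:proc} are analysed in exact arithmetic.

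A \emph{statistical query estimator} (Kearns (1998)) has no direct access to the sample. It adaptively chooses functions $\Psi$ with values in $[0,1]$, and for each receives $E\Psi(X_1,Y_{11},\ldots,Y_{1m})$ up to an additive tolerance. Its running time is unrestricted, and its risk is the worst case over all admissible answers. We allow the tolerance $1/n$, which is finer than the usual accuracy of a sample average.

For the first class we need a complexity assumption. Let $\Pi:\{0,1\}^r\to\{0,1\}$, let $z$ be uniform on $\{0,1\}^q$, and let $e_1,e_2,\ldots$ be independent uniform ordered $r$-tuples of distinct elements of $\{1,\ldots,q\}$. Write $z_e$ for the bits of $z$ indexed by $e$. Call the pairs $(e_i,y_i)$ \emph{planted} if $y_i=\Pi(z_{e_i})$, and \emph{null} if the $y_i$ are independent fair bits.

{\bf Assumption (G):} \emph{For every integer $s>1$ there exist $r$ and $\Pi$ with the following property. For every family of randomized circuits of size polynomial in $q$, and all large $q$, the probabilities of accepting $q^s$ planted pairs and $q^s$ null pairs differ by at most $1/3$.}

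The construction is due to Goldreich (2000), and (G) is the non-uniform form of the assumption used by Daniely and Vardi (2021). Candidate predicates and evidence for their security are given by Applebaum and Lovett (2018).

\begin{theorem}\label{thm:lower}
Suppose that either (a) Assumption (G) holds and $\hat S$ is a polynomial-time estimator, or (b) $\hat S$ is a statistical query estimator making at most $D^A$ queries of tolerance $1/n$. There is $c_A>0$, depending only on $A$, such that for every profile $\varphi$, every sequence $u=u_D\in(0,1]$ and all large $D$,
\begin{equation}\label{eq:lower}
R(\hat S)\ge c_A\,u\,\exp\big\{-17\,\Delta(u)^{1/2}\log^{3/4}n-136\,\Delta(u)^2\big\}.
\end{equation}
In particular, $R(\hat S)\ge c_Ae^{-18}\psi_{m,n}$ for every regular profile.
\end{theorem}

{\bf Discussion:} The proof has two ingredients. The first concerns the responses. A mixture of standardized means with a substantial atom at 0 can be imitated, to within $n^{-2}$ in total variation, by a mixture of means that are all at least $(\log n)^{-3/2}$. A group of active covariate values can therefore look as if some of its members were at baseline.

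The second ingredient concerns the covariates. Planted pairs can be converted into labelled points in such a way that one half-space carries only the label ``baseline'', while labels elsewhere are mixed. Locating that half-space would break the generator. The first ingredient turns the mixed region into a legitimate active region. We place this configuration within distance $u$ of the boundary, where (A2) permits mass of order $u$.

{\bf Remark:} In the models used in the proof, $\rho(X)$ has a density that is bounded above, and bounded below near 0. The index thus meets both design conditions of SBM. If $\varphi$ is regular, $\mu$ can also be taken continuous. Indeed, with $\varphi=0$ on $(-\infty,0]$, the function $\mu-\tau_0-\varphi(\rho\wedge1)$ is continuous and nonnegative on the union of $S^0$ and the support of $P_X$, and Tietze's theorem extends it.

\section{Rates and the Allocation of Replicates}\label{sec:rates}
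We say that $a_D$ is the \emph{polynomial-time rate} if some polynomial-time estimator has risk at most $Ca_D$ and every one has risk at least $ca_D$.

\begin{theorem}\label{thm:rates}
Suppose that (\ref{eq:regime}) and Assumption (G) hold.
\begin{enumerate}
\item[(i)] Let $\varphi(u)=c_0u^k$. If $m\le(n/D)^{k/3}$, the polynomial-time rate is $(m\log^3n)^{-1/(2k)}$. For all $m$ it is $m^{-1/(2k)}+D/n$, up to a power of $\log n$.
\item[(ii)] Let $\varphi\equiv\delta$ and $m\le\log n$. Every polynomial-time estimator has risk at least $\exp(-Cm^{1/4}\log^{3/4}n)$, and $\hat S_2$ has risk at most $\exp(-cm^{1/4}\log^{3/4}n)$.
\item[(iii)] Let $\varphi(u)=e^{-c_0/u}$. The polynomial-time rate is $1/\log(m\log n)$.
\end{enumerate}
\end{theorem}

{\bf The allocation problem:} Consider a cusp of order $k$, a budget $N$, and allocations satisfying (\ref{eq:regime}). We ignore logarithms in this paragraph. Put $m^*=(N/D)^{2k/(2k+1)}$. By Theorem \ref{thm:stat}, every allocation with $m\le m^*$ attains the optimal rate $(D/N)^{1/(2k+1)}$ when computation is unlimited. Under (G), the polynomial-time rate is instead
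\[
m^{-1/(2k)}+Dm/N .
\]
This is U-shaped in $m$ and reaches the optimal rate only at $m=m^*$, where the linear program $\hat S_1$ attains it. SBM expected a U-shape for their own estimator. With many covariates it applies to the best feasible one.

For example, let $k=1$ and $N=D^4$. Taking $m=n=D^2$ gives risk $O(\log D/D)$ in polynomial time. With $m=1$ and the same budget, the polynomial-time rate is $(\log D)^{-3/2}$.

{\bf Jumps and infinitely smooth take-offs:} For a jump, Theorem \ref{thm:stat}(i) with $u=1/n$ gives risk $O(D\log n/n)$ already at $m=1$. Under (G), no polynomial-time estimator converges at a polynomial rate if $m=o(\log n)$. On the other hand, $\hat S_1$ has risk $O(D\log n/n)$ as soon as $m>16\sigma^2\delta^{-2}\log n$. So order $\log n$ replicates are necessary and sufficient for a feasible polynomial rate.

For the profile $e^{-c_0/u}$, Theorem \ref{thm:stat}(i) with $u=4c_0/\log(n/D)$ gives risk $O(1/\log n)$. Without replicates, and under (G), the polynomial-time rate is only $1/\log\log n$.

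\section{Concluding Discussion}\label{sec:disc}
Replication tells the statistician which responses have the same mean and may be averaged. With one covariate, the ordering of the design supplies nearly the same information. Our results show that with many covariates, finding the responses to average can be computationally hard, even when the baseline region is a half-space.

The results have several limitations. The lower bound for general algorithms is conditional on (G), and its constant deteriorates with $A$. It is a worst-case bound, which uses the freedom of $P_X$ under (A1)--(A2) and the freedom of $\mu$ to vary parallel to the boundary. It makes no claim about a fixed design, such as a Gaussian one, or about single-index models. It continues to hold when $\tau_0$, $\sigma$ and $\varphi$ are unknown, whereas the matching estimator $\hat S_2$ uses all three and relies on normality.

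Two quantitative questions remain open. We have not determined the logarithmic factor for a cusp when $m>(n/D)^{k/3}$, nor the constant in the exponent for a jump.

\section{Appendix}
We begin with four auxiliary results. Write $n_S=\#\{i:X_i\in S\triangle S^0\}$ and $N_u=\#\{i:|\rho(X_i)|\le u\}$, so that $EN_u\le Knu$. The variables $\xi_i=T_i-\theta(X_i)$ are i.i.d. $N(0,1)$ and independent of the design. Total variation distance is denoted by $\mathrm{TV}$.

\begin{lemma}\label{lem:vc}
For any data-dependent set $\hat S$ of the form $S_\beta$, we have $EP_X(\hat S\triangle S^0)\le 2En_{\hat S}/n+CD\log n/n$.
\end{lemma}
{\bf Proof:} The sets $F=S_\beta\triangle S^0$ pick out at most $(j+1)^{D+1}$ subsets of any $j$ points. By the relative Vapnik--Chervonenkis inequality (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1), with probability at least $1-1/n$ all of them satisfy
\[
P_X(F)-\mathbb{P}_n(F)\le2\sqrt{aP_X(F)},\qquad a=\{(D+1)\log(2n+1)+\log(4n)\}/n .
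\]
Here $\mathbb{P}_n$ is the empirical law of the design. The right side is at most $P_X(F)/2+2a$, so $P_X(F)\le2\mathbb{P}_n(F)+4a$. Now take expectations. \hfill$\Box$

\begin{lemma}\label{lem:hinge}
Let $0<\gamma\le1/2$ and $V\ge1$. Let $B_i$ be a fixed function of $T_i$ with $E(B_1^2\mid X_1)\le V$, and put $b(x)=E(B_1\mid X_1=x)$. Suppose that $0\le b\le1$, that $b=1$ on $S^0$, and that
\begin{equation}\label{eq:decay}
b(x)\le\{\gamma/(\rho(x)\wedge1)\}^3\qquad\mbox{whenever }\rho(x)>\gamma .
\end{equation}
Then steps 2 and 3 of the procedure give $EP_X(\hat S_2\triangle S^0)\le C(\gamma+\gamma^{-1}\sqrt{VD/n})$.
\end{lemma}
{\bf Proof:} Let $M(\beta)=E\mathcal L_\gamma(f_\beta(X),b(X))$. This is convex and its integrand is nonnegative. Suppose $x\in S_\beta\triangle S^0$ and $|\rho(x)|>2\gamma$. Then either $b(x)=1$ and $f_\beta(x)>0$, or $b(x)\le1/8$ and $f_\beta(x)\le0$. In both cases the integrand is at least $7\gamma/8$. Hence
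\begin{equation}\label{eq:calib}
P_X(S_\beta\triangle S^0)\le2K\gamma+8M(\beta)/(7\gamma).
\end{equation}
At $\beta^0=(w^0,d^0)$ the integrand vanishes for $\rho<-\gamma$, is at most $2\gamma$ for $|\rho|\le\gamma$, and is at most $2\rho b$ for $\rho>\gamma$. By (A1), $E|\rho|\le2$. By (A2), $E\min(1,\gamma^2/\rho^2)\le\int_0^1K\gamma v^{-1/2}\,dv=2K\gamma$. Therefore (\ref{eq:decay}) gives
\begin{equation}\label{eq:atbeta0}
M(\beta^0)\le2\gamma E\min(1,\gamma^2/\rho^2)+2\gamma^3E|\rho|\le4K\gamma^2+4\gamma^3 .
\end{equation}
Given the first $i-1$ observations, the expectation of $v_i$ is a subgradient of $M$ at $\beta_i$. Also
\[
E\|v_i\|^2\le E\{(2|B_i|+1)^2(\|X_i\|^2+1)\}\le18VD .
\]
With $\alpha=(9nVD)^{-1/2}$, expanding the square yields
\[
E\|\beta_{i+1}-\beta^0\|^2\le E\|\beta_i-\beta^0\|^2-2\alpha E\{M(\beta_i)-M(\beta^0)\}+18\alpha^2VD .
\]
Sum over $i$, and use $\|\beta^0\|^2\le2$ and convexity, to get $EM(\bar\beta)\le M(\beta^0)+6\sqrt{VD/n}$. Combine this with (\ref{eq:calib}) and (\ref{eq:atbeta0}). \hfill$\Box$

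For a probability measure $\nu$ on $\mathbb{R}$, let $\mathcal N_\nu=\int N(\theta,1)\,\nu(d\theta)$.

\begin{lemma}\label{lem:decoy}
Let $L\ge1$ be an integer and $0<\Delta\le\sqrt L/8$. There exist $\eta\in[\exp(-6\Delta^{1/2}L^{3/4}),1)$ and probability measures $\nu,\nu'$, each supported on at most $L+1$ points of $[\Delta,\sqrt L/4]$, such that
\[
\mathrm{TV}(\mathcal N_{\eta\delta_0+(1-\eta)\nu},\ \mathcal N_{\nu'})\le2^{-L},
\]
where $\delta_0$ is the point mass at 0.
\end{lemma}
{\bf Proof:} Put $\Lambda=\sqrt L/8$ and $\theta_i=\Delta+\Lambda\sin^2\{i\pi/(2L)\}$ for $0\le i\le L$. By Lagrange interpolation, every polynomial $p$ of degree at most $L$ satisfies
\begin{equation}\label{eq:lagrange}
p(0)=\sum_ia_ip(\theta_i),\qquad a_i=\prod_{j\ne i}\frac{\theta_j}{\theta_j-\theta_i}.
\end{equation}
The sign of $a_i$ is $(-1)^i$, and $\sum_ia_i=1$. Take for $p$ the Chebyshev polynomial of the first kind of degree $L$, evaluated at $1-2(\theta-\Delta)/\Lambda$. Then $p(\theta_i)=(-1)^i$, so
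\[
\Gamma:=\sum_i|a_i|=\cosh\big(2L\,\mathrm{arsinh}\sqrt{\Delta/\Lambda}\big)\le\exp\big(2L\sqrt{\Delta/\Lambda}\big)\le\exp(6\Delta^{1/2}L^{3/4}).
\]
Note that $\Gamma>1$. The $|a_i|$ with even index sum to $(\Gamma+1)/2$, and those with odd index to $(\Gamma-1)/2$. Let $\eta=2/(\Gamma+1)\ge1/\Gamma$. Let $\nu'$ put mass $\eta|a_i|$ at $\theta_i$ for even $i$, and let $\nu$ put mass $\eta|a_i|/(1-\eta)$ at $\theta_i$ for odd $i$. Both are probability measures.

By (\ref{eq:lagrange}), $\eta\delta_0+(1-\eta)\nu$ and $\nu'$ have the same moments up to order $L$. Both live on $[0,\sqrt L/4]$. The density of $N(\theta,1)$ relative to $N(0,1)$ is $\sum_j\mathrm{He}_j(t)\theta^j/j!$, and the Hermite polynomial $\mathrm{He}_j$ has norm $\sqrt{j!}$ in $L_2(N(0,1))$. Since $j!\ge(j/e)^j$, the distance in question is at most
\[
\sum_{j>L}\frac{(\sqrt L/4)^j}{\sqrt{j!}}\le\sum_{j>L}(\sqrt e/4)^j\le2^{-L}.
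\]
This proves the lemma. \hfill$\Box$

\begin{lemma}\label{lem:pattern}
Let $\Pi:\{0,1\}^r\to\{0,1\}$ be nonconstant, and let $a^0\in\{0,1\}^\ell$ have at least $2r$ zeros and at least $2r$ ones. Let $\mathcal A$ be the set of $a\in\{0,1\}^\ell$ such that $\Pi(a\circ\pi)=\Pi(a^0\circ\pi)$ for every injection $\pi:\{1,\ldots,r\}\to\{1,\ldots,\ell\}$. Then $\mathcal A$ consists of $a^0$ and possibly its bitwise complement.
\end{lemma}
{\bf Proof:} Let $a\in\mathcal A$. For $b\in\{0,1\}$, choose a value $f(b)$ that $a$ takes at $r$ or more of the positions where $a^0$ equals $b$. Call position $j$ \emph{typical} if $a_j=f(a^0_j)$. Every $x\in\{0,1\}^r$ equals $a^0\circ\pi$ for some $\pi$ that uses only typical positions. Hence $\Pi(f(x))=\Pi(x)$ for all $x$, where $f$ acts bitwise. As $\Pi$ is nonconstant, $f$ is a bijection.

Suppose that $j$ is not typical, so that $a_j=f(1-a^0_j)$. Choose $x,x'$ that differ in one coordinate and have $\Pi(x)\ne\Pi(x')$, named so that $x$ has the value $a^0_j$ in that coordinate. Let $\pi$ send that coordinate to $j$ and the others to typical positions, with $a^0\circ\pi=x$. Then $a\circ\pi=f(x')$, and so $\Pi(x)=\Pi(f(x'))=\Pi(x')$, a contradiction. Thus $a=f(a^0)$. \hfill$\Box$

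{\bf Proof of Theorem \ref{thm:lower}:} In case (a), take $r$ and $\Pi$ from Assumption (G) with $s=4A$. This $\Pi$ is necessarily nonconstant. In case (b), take $r=10A$ and let $\Pi$ be the parity function. Put
\[
\ell=4r+10A,\qquad\kappa=\ell^{-r},\qquad p_0=3^{-\ell},\qquad q=\lfloor\sqrt{D/\ell}\rfloor .
\]
For large $D$ we have $1+(\ell-1)q^2\le D\le q^3$. Fix $a^0$ and $\mathcal A$ as in Lemma \ref{lem:pattern}. Apply Lemma \ref{lem:decoy} with $\Delta=\Delta(u)$ and $L=\lceil3\log n+64\Delta^2\rceil$ to obtain $\eta,\nu,\nu'$. Then $2^{-L}\le n^{-2}$. Since $L^{3/4}\le(4\log n)^{3/4}+(64\Delta^2)^{3/4}$, the weight $\eta$ is at least the exponential factor in (\ref{eq:lower}). Finally, put
\[
h=u/\ell,\qquad\lambda=h/10,\qquad t=\kappa\eta .
\]
It suffices to prove that, for large $D$,
\begin{equation}\label{eq:goal}
R(\hat S)\ge\lambda tp_0/20,
\end{equation}
which gives (\ref{eq:lower}) with $c_A=\kappa p_0/(200\ell)$. The last assertion of the theorem then follows by taking $u=\psi_{m,n}$, for which $\Delta(u)=(\log n)^{-3/2}$.

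{\it Step 1: Labels.} Let $\mathcal I$ be the set of ordered $\ell$-tuples of distinct elements of $\{1,\ldots,q\}$. Given a pair $(e,y)$, draw a uniform injection $\pi:\{1,\ldots,r\}\to\{1,\ldots,\ell\}$. Form $I\in\mathcal I$ by placing the $j$th entry of $e$ at position $\pi(j)$ and filling the other positions uniformly without repetition. Then $I$ is uniform on $\mathcal I$ and independent of $\pi$. Set
\[
B=1\{y=\Pi(a^0\circ\pi)\}.
\]
For a null pair, $B$ is a fair bit independent of $I$. For a planted pair with secret $z$, we have $y=\Pi(z_I\circ\pi)$. There are at most $\ell^r$ injections, so $p_I=P(B=1\mid I,z)$ satisfies
\begin{equation}\label{eq:labels}
p_I=1\ \mbox{ if }z_I\in\mathcal A,\qquad p_I\le1-\kappa\ \mbox{ if }z_I\notin\mathcal A .
\end{equation}

{\it Step 2: Geometry.} Divide the coordinates of $\mathbb{R}^D$ into a first coordinate, blocks $j=2,\ldots,\ell$ each indexed by $\{1,\ldots,q\}^2$, and unused coordinates, which are set to zero. For $I\in\mathcal I$ and $v\in[1/3,2/3]$, let $x(I,v)$ have first coordinate $-hv$. In block $j$, let it have the single nonzero entry $hq\sqrt\ell$ at $(I_1,I_j)$. As $v$ varies, these points form \emph{segment $I$}. The segments are disjoint from each other and from the first coordinate axis. Let $Q$ be the law of $x(I,v)$ for independent uniform $I$ and $v$.

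Fix $z$. Put $\chi_j(i,i')=0$ if $(z_i,z_{i'})=(a_1,a_j)$ for some $a\in\mathcal A$, and $\chi_j(i,i')=1$ otherwise. Let $\tilde w$ have first coordinate 1 and entries $\chi_j(i,i')/(q\sqrt\ell)$ in block $j$. Then $1\le\|\tilde w\|\le\sqrt2$. Take $w^0=\tilde w/\|\tilde w\|$ and $d^0=0$, and write $S_z$ for the resulting baseline region. We have
\[
\rho(x(I,v))=\frac{h}{\|\tilde w\|}\Big\{\sum_{j=2}^\ell\chi_j(I_1,I_j)-v\Big\}.
\]
By Lemma \ref{lem:pattern}, a member of $\mathcal A$ is determined by its first bit. So the sum vanishes exactly when $z_I\in\mathcal A$. Segment $I$ therefore lies in $S_z$ if $z_I\in\mathcal A$, and outside $S_z$ otherwise. On every segment,
\begin{equation}\label{eq:slab}
h/(3\sqrt2)\le|\rho|\le\ell h=u .
\end{equation}
Call $z$ \emph{balanced} if it has at least $0.4q$ zeros and at least $0.4q$ ones. This has probability $1-o(1)$, and for large $q$ it implies $Q(S_z)\ge P(z_I=a^0)\ge p_0$. For a fixed set $S$, let $W_z(S)$ be the expectation of $(2B-1)1\{x(I,v)\in S\}$ for a planted pair with secret $z$. By (\ref{eq:labels}), for balanced $z$,
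\begin{equation}\label{eq:corr}
W_z(S)\ge Q(S\cap S_z)-Q(S\setminus S_z)\ge p_0-Q(S\triangle S_z).
\end{equation}
For a null pair the corresponding expectation is 0.

{\it Step 3: Simulated observations.} From a pair $(e,y)$, generate one observation $(X,Y_1,\ldots,Y_m)$ as follows. First form $(I,B)$ as in Step 1.
\begin{itemize}
\item With probability $\lambda t^B$, put $X=x(I,v)$ with $v$ uniform. Take $\theta=0$ if $B=1$, and draw $\theta$ from $\nu$ if $B=0$. Draw $m$ independent responses from $N(\tau_0+\sigma\theta/\sqrt m,\sigma^2)$.
\item Otherwise, put $X=(U,0,\ldots,0)$ with $U$ uniform on $[-1,1]$. Draw $m$ independent normal responses with variance $\sigma^2$, and with mean $\tau_0$ if $U\le0$ and $\tau_0+\varphi(U)$ if $U>0$.
\end{itemize}
This recipe does not use $z$. Let $\mathsf R_z$ be the law of its output for a planted pair with secret $z$, and $\mathsf R_0$ the law for a null pair.

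Let $P_X$ be the covariate marginal of $\mathsf R_z$, and let $Q'$ be the law of $(U,0,\ldots,0)$. As measures,
\begin{equation}\label{eq:sandwich}
\lambda tQ\le P_X\le\lambda Q+Q' .
\end{equation}
By (\ref{eq:slab}), $P_X(|\rho|\le u')\le(3\sqrt2/10+\sqrt2)u'\le2u'$ for all $u'>0$, so (A2) holds. To check (A1), let $\omega$ be a unit vector with first coordinate $\omega_1$ and blocks $\omega^{(j)}$. The Cauchy--Schwarz inequality gives
\[
E_Q\langle\omega,X\rangle^2\le\ell\Big\{h^2\omega_1^2+\sum_{j=2}^\ell\frac{h^2q^2\ell\,\|\omega^{(j)}\|^2}{q(q-1)}\Big\}\le2\ell^2h^2\le2 .
\]
The second moment under $P_X$ is thus at most $2\lambda+1/3\le1$.

{\it Step 4: Regression models that imitate the simulation.} Under $\mathsf R_z$, an observation on a segment with $z_I\in\mathcal A$ has $\theta=0$. On a segment with $z_I\notin\mathcal A$, the conditional law of $\theta$ is $p_I'\delta_0+(1-p_I')\nu$, where by (\ref{eq:labels})
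\[
p_I'=\frac{tp_I}{tp_I+1-p_I}\le\frac t\kappa=\eta .
\]
Consequently $\nu_I=(p_I'/\eta)\nu'+(1-p_I'/\eta)\nu$ is a probability measure on $[\Delta(u),\infty)$, and
\begin{equation}\label{eq:swap}
p_I'\delta_0+(1-p_I')\nu-\nu_I=(p_I'/\eta)\{\eta\delta_0+(1-\eta)\nu-\nu'\}.
\end{equation}
Draw $\vartheta_I$ from $\nu_I$, independently for all such $I$, and put $\mu=\tau_0+\sigma\vartheta_I/\sqrt m$ on segment $I$. On the support of $Q'$ let $\mu$ be the mean used in Step 3. Elsewhere define $\mu$ by equality in (A3). On the active segments, $\mu-\tau_0\ge\varphi(u)\ge\varphi(\rho)$ by (\ref{eq:slab}). On the positive half of the axis, $\rho\le U$. So (A3) holds for every realization $\vartheta=(\vartheta_I)$.

Let $\mathsf P_{z,\vartheta}$ be the law of one observation in this model, and let $\bar{\mathsf P}_z$ be its average over $\vartheta$. The mean of the replicates is sufficient for $\theta$, so (\ref{eq:swap}) and Lemma \ref{lem:decoy} give
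\begin{equation}\label{eq:tv1}
\mathrm{TV}(\bar{\mathsf P}_z,\mathsf R_z)\le n^{-2}.
\end{equation}
The laws $E_\vartheta\mathsf P_{z,\vartheta}^{\otimes n}$ and $\bar{\mathsf P}_z^{\otimes n}$ have the same covariate marginal. Their conditional laws of the responses agree unless two covariates fall on the same segment, which has probability at most $n^2/|\mathcal I|$. Since $|\mathcal I|\sim q^\ell$ and $n\le q^{3A}$, we obtain, uniformly in $z$,
\begin{equation}\label{eq:tvn}
\mathrm{TV}(E_\vartheta\mathsf P_{z,\vartheta}^{\otimes n},\ \mathsf R_z^{\otimes n})\le n^2/|\mathcal I|+1/n\to0 .
\end{equation}

{\it Step 5: Case (a).} Suppose that (\ref{eq:goal}) fails for infinitely many $D$, and keep one such $D$ for each value of $q$ that occurs. Consider the following test, which uses $n+q\le q^{4A}$ pairs. Convert the first $n$ pairs into observations by Step 3, and compute $\hat S$ from them. Convert the next $q$ pairs into labelled points $(x(I,v),B)$ by Steps 1 and 2. Accept if the average of $(2B-1)1\{x(I,v)\in\hat S\}$ over these points exceeds $p_0/4$.

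This test has size polynomial in $q$. The numbers $h,\lambda,t$ and the polynomially many atoms and weights of $\nu$ are built into the circuit. The rounded data that the estimator reads can be generated with total variation error $o(1)$.

For null pairs, the average has conditional mean 0 and conditional variance at most $1/q$ given $\hat S$. So the test accepts with probability $o(1)$.

For planted pairs, fix a balanced $z$. Under each $\mathsf P_{z,\vartheta}^{\otimes n}$, the assumed risk bound and (\ref{eq:sandwich}) give $EQ(\hat S\triangle S_z)\le p_0/20$. Thus $Q(\hat S\triangle S_z)\le p_0/2$ with probability at least $0.9$. By (\ref{eq:tvn}), this holds for the simulated data with probability at least $0.9-o(1)$. On that event, (\ref{eq:corr}) shows that the average has conditional mean at least $p_0/2$, and its conditional variance is at most $1/q$. So the test accepts with probability at least $0.9-o(1)$. This contradicts Assumption (G).

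{\it Step 6: Case (b).} Let $F(e,y)$ take values in $[-1,1]$. As $\Pi$ is parity, the planted and null expectations of $F$ differ by
\[
E_e\Big[\tfrac12\{F(e,0)-F(e,1)\}\,(-1)^{\sum_{i\in e}z_i}\Big].
\]
For uniform $z$, the signs belonging to two tuples are uncorrelated unless the tuples have the same elements. Hence this difference has mean square at most $\binom qr^{-1}$. The bound applies to $\mathsf R_z\Psi-\mathsf R_0\Psi$ for any fixed query $\Psi$, and to $W_z(S)$ for any fixed set $S$, because the underlying recipes do not use $z$.

Moreover, given $z$, the quantity $\mathsf P_{z,\vartheta}\Psi$ is a constant plus a sum of at most $|\mathcal I|$ independent terms, each in $[0,1/|\mathcal I|]$. Its mean is $\bar{\mathsf P}_z\Psi$ and its variance is at most $1/|\mathcal I|$. By (\ref{eq:tv1}) and Chebyshev's inequality, for random $(z,\vartheta)$,
\begin{equation}\label{eq:sq}
P\big(|\mathsf P_{z,\vartheta}\Psi-\mathsf R_0\Psi|>1/n\big)\le9n^2\Big\{\binom qr^{-1}+|\mathcal I|^{-1}\Big\}=O(q^{-4A}).
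\end{equation}
Answer each query $\Psi$ by $\mathsf R_0\Psi$ when that answer is admissible, and by the true expectation otherwise. Fix the internal randomness of the estimator. If it always received $\mathsf R_0\Psi$, it would ask a fixed list of at most $q^{3A}$ queries and return a fixed set $S$. By (\ref{eq:sq}) and a union bound, it does exactly this with probability $1-o(1)$.

Also with probability $1-o(1)$, $z$ is balanced and $W_z(S)\le p_0/2$. Then (\ref{eq:corr}) and (\ref{eq:sandwich}) give $P_X(S\triangle S_z)\ge\lambda tp_0/2$. These estimates are uniform in the internal randomness, so averaging proves (\ref{eq:goal}). \hfill$\Box$

{\bf Proof of Lemma \ref{lem:sharp}:} Let $U_j$ be the Chebyshev polynomials of the second kind, so that $U_{L-1}(\cos\alpha)=\sin(L\alpha)/\sin\alpha$. Then $F(y)=y\,U_{L-1}(\sqrt y)^2/L^2$ is a polynomial of degree $L$ in $y$, with
\[
F(1)=1,\qquad0\le F(y)\le\min\Big\{1,\frac{y}{L^2(1-y)}\Big\}\quad(0\le y<1).
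\]
The recursion $U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$ shows that the absolute values of the coefficients of $U_j$ sum to at most $3^j$. So $F(y)^J=\sum_{j=0}^Ha_jy^j$ with $\sum_j|a_j|\le9^H$. Define
\[
g(t)=\sum_{j=0}^Ha_j\exp\Big(-\frac{jt}{\sqrt H}-\frac{j^2}{2H}\Big).
\]
At $t=T$, the $j$th exponential has mean $e^{-j\theta/\sqrt H}$. For $\theta\ge0$ its second moment is at most $e^{j^2/H}\le e^H$. Hence $G(\theta)=F(e^{-\theta/\sqrt H})^J$, and Minkowski's inequality gives $Eg(T)^2\le81^He^H\le e^{6H}$. Finally,
\[
F(e^{-\theta/\sqrt H})\le\frac1{L^2(e^{\theta/\sqrt H}-1)}\le\frac{\sqrt H}{L^2\theta}=\frac{J^2}{H^{3/2}\theta},
\]
which gives the bound on $G$. \hfill$\Box$

{\bf Proof of Theorem \ref{thm:upper}:} Let $H_0=\log(n/D)/30$, which is of order $\log n$ by (\ref{eq:regime}). In both parts we choose $1\le J\le H_0$ and $L=\lfloor H_0/J\rfloor$, so that $H_0/2\le H\le H_0$. Then $V\le(n/D)^{1/5}$ and $\sqrt{VD/n}\le(D/n)^{2/5}$. We have $b(x)=G(\theta(x))$. By Lemmas \ref{lem:sharp} and \ref{lem:hinge}, the risk is at most $C\gamma$ for any $\gamma\in[(D/n)^{1/5},1/2]$ that satisfies (\ref{eq:decay}).

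(i) Let $k$ be as in the definition of regularity. Take $J=\lceil3/k\rceil$ and $\gamma=\max\{C_1\psi_{m,n},(D/n)^{1/5}\}$, where $C_1\ge1$ is a constant with $C_1^k\ge J^2(\log n/H)^{3/2}$. Note that $\gamma\to0$. If $\rho(x)>\gamma$ and $\rho'=\rho(x)\wedge1$, regularity and (\ref{eq:psi}) give $\theta(x)\ge(\log n)^{-3/2}(\rho'/\psi_{m,n})^k$. Therefore
\[
b(x)\le(C_1\psi_{m,n}/\rho')^{kJ}\le(\gamma/\rho')^3 .
\]
(ii) Take $J=\lfloor c_1m^{1/4}\log^{3/4}n\rfloor$. Outside $S^0$ we have $\theta\ge\sqrt m\,\delta/\sigma$. Since $m\le\log n$, a small enough constant $c_1$ ensures both $J\le H_0$ and $J^2/(H^{3/2}\theta)\le1/e$ there. Thus $b\le e^{-J}$ outside $S^0$, and $\gamma=e^{-J/3}$ satisfies (\ref{eq:decay}). This $\gamma$ tends to 0 and is at least $e^{-H_0/3}\ge(D/n)^{1/5}$. \hfill$\Box$

{\bf Proof of Theorem \ref{thm:lp}:} With probability at least $1-2/n$, all $|\xi_i|\le2\sqrt{\log n}$. On this event, $B_i=1$ when $\rho(X_i)\le0$, and $B_i=0$ when $\rho(X_i)>u$. The function $\rho/u$ then has hinge loss 0 at points with $|\rho(X_i)|>u$, and at most 2 at the others. So the minimum of the criterion is at most $2N_u$. Every $i$ with $1(X_i\in\hat S_1)\ne B_i$ contributes at least 1 to this minimum. Hence $n_{\hat S_1}\le3N_u$, and Lemma \ref{lem:vc} applies. For a cusp, take $u=\{5\sigma\sqrt{\log n}/(c_0\sqrt m)\}^{1/k}$; the bound is trivial if this exceeds 1. \hfill$\Box$

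{\bf Proof of Theorem \ref{thm:stat}:} (i) Write $\Delta=\Delta(u)$ and condition on the design. The criterion at $S$ minus the criterion at $S^0$ is at least $(\Delta/2)(n_S-2N_u)+\zeta_S$, where $\zeta_S$ is a signed sum of $n_S$ of the $\xi_i$. Put $a=(D+2)\log(n+1)$. A union bound over at most $(n+1)^{D+1}$ subsets shows that, with probability at least $1-1/n$, $\zeta_S\ge-\sqrt{2an_S}$ for all $S=S_\beta$. At the minimizer the difference is nonpositive, so $n_{\hat S_0}\le\max(4N_u,32a/\Delta^2)$. Now apply Lemma \ref{lem:vc}. For a cusp, take $u=(D\log n/N)^{1/(2k+1)}$.

(ii) Let $D'=D-1$. Let $U$ be uniform on $[-1,1]$, and let $I$ be independent and uniform on $\{1,\ldots,D'\}$. Put $X=(U,\sqrt{D'}\,\mathbf e_I)$, where $\mathbf e_I$ is a standard basis vector. This satisfies (A1). For $0<h\le1$ and $\omega\in\{0,1\}^{D'}$, take $w^0$ proportional to $(1,-h\omega/\sqrt{D'})$ and $d^0=0$. On the support of $X$, let $\mu=\tau_0+c_0(U_+)^k1(U>h\omega_I)$, and elsewhere define $\mu$ by equality in (A3). The normalizing constant of $w^0$ lies in $[1,\sqrt2]$, so (A2) and (A3) hold.

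Changing $\omega_j$ affects the law of the data only on the cell $\{I=j,\,0<U\le h\}$. This cell has mass $h/(2D')$. It lies in $S^0$ if $\omega_j=1$ and outside $S^0$ if $\omega_j=0$. The two laws of the sample have total variation distance at most $nh/(2D')$, and Kullback--Leibler divergence at most $Nc_0^2h^{2k+1}/(4D'\sigma^2)$. Let $h$ be a small constant multiple of $\max\{D/n,(D/N)^{1/(2k+1)}\}$. Then the first bound, or the second with Pinsker's inequality, makes the distance at most $1/2$. For uniform $\omega$, the expected misclassified fraction of each cell is therefore at least $1/4$. Summing over the cells gives $R(\hat S)\ge h/8$. \hfill$\Box$

{\bf Proof of Theorem \ref{thm:rates}:} In (i), $\psi_{m,n}$ is a constant multiple of $(m\log^3n)^{-1/(2k)}$. If $m\le(n/D)^{k/3}$, this is at least $c(D/n)^{1/6}(\log n)^{-3/(2k)}$, which dominates $(D/n)^{1/5}$. So the bounds of Theorems \ref{thm:upper}(i) and \ref{thm:lower} match. For general $m$, combine Theorem \ref{thm:lp} with Theorems \ref{thm:lower} and \ref{thm:stat}(ii).

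For (ii), take $u=1$ in (\ref{eq:lower}) and note that $m\le m^{1/4}\log^{3/4}n$. The upper bound is Theorem \ref{thm:upper}(ii).

In (iii), $\psi_{m,n}=2c_0/\log(\sigma^{-2}m\log^3n)$. This is of order $1/\log(m\log n)$ and dominates $(D/n)^{1/5}$, so Theorems \ref{thm:upper}(i) and \ref{thm:lower} again match. \hfill$\Box$

\section*{References}
\begin{small}
Applebaum, B. and Lovett, S. (2018). Algebraic attacks against random local functions and their countermeasures. \emph{SIAM J. Comput.} {\bf 47}.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} {\bf 9}.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} {\bf 39}.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} {\bf 49}.

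Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. \emph{Conference on Learning Theory}.

Diakonikolas, I., Gouleakis, T. and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. arXiv:1906.10075.

Diakonikolas, I. and Kane, D. M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{Conference on Learning Theory}. arXiv:2012.09720.

Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

Goldreich, O. (2000). Candidate one-way functions based on expander graphs. \emph{Electronic Colloquium on Computational Complexity}, TR00-090.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} {\bf 45}.

Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. \emph{Electron. J. Stat.} {\bf 7}.

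Mallik, A., Banerjee, M. and Woodroofe, M. (2013). Baseline zone estimation in two dimensions. arXiv:1312.6414.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. \emph{Biometrika} {\bf 98}. arXiv:1106.1916.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2016). Asymptotics for $p$-value based threshold estimation under repeated measurements. \emph{J. Statist. Plann. Inference} {\bf 174}.

Nasser, R. and Tiegel, S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818.

Sen, B., Banerjee, M. and Michailidis, G. (2010). Threshold estimation based on a $P$-value framework. arXiv:1008.4316.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} {\bf 47}.
\end{small}

\end{document}
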